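\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{{\rm d}}
\newcommand{\T}{{\rm T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\mainmatter
\title{Worst-case frequentist coverage of the ensemble Kalman filter for affine drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-case coverage of the EnKF}
\institute{}
\maketitle

\begin{abstract}
For certain stationary linear models, and under a large-dimension approximation, the posterior variance of the ensemble Kalman--Bucy filter bounds the frequentist variance of its parameter estimate. We determine how far this calibration property extends. We consider a scalar parameter in a stochastic differential equation with affine, possibly time-dependent drift and known isotropic additive noise, observed continuously up to a fixed time. For a prior centred at the true value, the largest probability of an error exceeding $z$ posterior standard deviations has the exact order $z(\log z)^{-1/2}e^{-z^2/2}$ as $z\to\infty$. The upper bound is uniform in the dimension, the coefficients, the initial law and the observation time, and it has analogues for other priors and for filtered data. A two-dimensional time-dependent model attains it. Autonomous models of dimension $\mathcal O(\log z)$ attain it up to a factor $(\log z)^{3/2}$.
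\keywords{parameter estimation, stochastic differential equations, ensemble Kalman filter, frequentist coverage, self-normalised martingales}
\end{abstract}

\section{Introduction}

This note concerns the uncertainty which an ensemble Kalman filter reports when it estimates the drift parameter of a stochastic differential equation (SDE) from one observed path $X_t^\dagger$, $t\in[0,T]$ \cite{Kutoyants,NRR}. The continuous-time version, the ensemble Kalman--Bucy filter (EnKBF), returns a mean $\mu_T$ and a variance $\sigma_T$, and one would like to use $\mu_T\pm z\sigma_T^{1/2}$ as a confidence interval. The frequentist analysis of Reich \cite{Reich} supports this use. It finds that the variance $p_t$ of $\mu_t$ over all observation paths satisfies $p_t\le\sigma_t$. That analysis assumes a drift $\theta Ax$ with a normal and stable matrix $A$, as well as stationary data. It also replaces the observed information by its mean, an approximation intended for large state dimension $d$. The same inequality appears in \cite{RR20} for a problem whose gain does not depend on the data, and non-asymptotic coverage is suggested there as a further question.

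Here we remove these assumptions and consider all affine drifts $\theta Ax+Bx+c$, with time-dependent coefficients allowed. For such drifts the EnKBF with a Gaussian prior is an exact Bayesian method. We prove that, for a prior centred at the true value $\theta^\dagger$ and for large $z$,
\begin{equation}\label{eq:intro}
\sup\,\PP^\dagger\left[|\mu_T-\theta^\dagger|>z\sigma_T^{1/2}\right]\asymp\frac{z}{\sqrt{\log z}}\,e^{-z^2/2}.
\end{equation}
The supremum runs over all dimensions, coefficients, initial laws and deterministic times $T$. Thus the Gaussian exponent is always correct, while the probability of missing $\theta^\dagger$ can exceed its nominal value by a factor of order $z^2/\sqrt{\log z}$, and by no more. For autonomous models the worst factor is $z^{2-o(1)}$.

Behind (\ref{eq:intro}) is a tail estimate for a stochastic integral $M$ divided by the square root of its quadratic variation $S$. This ratio is not Gaussian even for scalar autoregressions \cite{DF79}. For those models, asymptotically uniform inference is developed in \cite{Mikusheva}, and exponential bounds on the unnormalised error are given in \cite{BT08}. For general adapted integrands no uniform tail bound exists, because of optional stopping and the law of the iterated logarithm. Accordingly, the inequalities obtained by mixing or stitching \cite{RS70,PKL04,WWR23} modify the normalisation or contain a correction depending on $\log S$; see \cite{CQRZ26} for recent work on scale-invariant bounds. In linear systems such corrections can be controlled by small-ball estimates \cite{CW01,SMTJR18}. This gives Gaussian-type tails but does not identify the prefactor. To our knowledge, both the upper and the lower bound in (\ref{eq:intro}) are new.

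We also start from the method of mixtures \cite{RS70,PKL04}, but we mix with the infinite scale-invariant measure $\dd\alpha/\alpha$. The main step is to show that, for Gaussian integrands, only a small set of alternatives $\theta^\dagger+\alpha$ contributes. This is a consequence of causality. The same calculation shows which feedback law is least favourable.

Section \ref{sec:EnKF} introduces the filter and states the main result. We prove the upper bound in Section \ref{sec:upper} and construct the examples in Section \ref{sec:lower}. Section \ref{sec:filtered} transfers the upper bound to the data filtering approach of \cite{AGPSZ}, in the form given in \cite{Reich}, and to multi-scale observations. Open points are collected in Section \ref{sec:conclusions}.

\section{Ensemble Kalman estimation for affine drifts}\label{sec:EnKF}

Let the observations solve the $d$-dimensional SDE
\begin{equation}\label{eq:SDE}
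\dd X_t^\dagger=(\theta^\dagger A_tX_t^\dagger+B_tX_t^\dagger+c_t)\,\dd t+\gamma^{1/2}\dd W_t^\dagger .
\end{equation}
The coefficients $A_t,B_t\in\mathbb R^{d\times d}$ and $c_t\in\mathbb R^d$ are known, deterministic and continuous, and $\gamma>0$ is known. The initial value is independent of the Brownian motion $W^\dagger$ and otherwise arbitrary. We call the model autonomous if its coefficients are constant.

The deterministic mean-field EnKBF \cite{NRR,Reich} for the scalar parameter is
\begin{subequations}\label{eq:EnKBF}
\begin{align}
\dd\Theta_t&=\frac{\sigma_t}{\gamma}(A_tX_t^\dagger)^\T\dd I_t,\label{eq:EnKBFa}\\
\dd I_t&=\dd X_t^\dagger-(B_tX_t^\dagger+c_t)\,\dd t-\frac12(\Theta_t+\mu_t)A_tX_t^\dagger\,\dd t .
\end{align}
\end{subequations}
Here $\mu_t$ and $\sigma_t$ are the mean and variance of $\Theta_t$ given the data, and $0<\sigma_0<\infty$. With $y_t=\gamma^{-1/2}A_tX_t^\dagger$ they satisfy
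\begin{equation}\label{eq:moments}
\dot\sigma_t=-\sigma_t^2|y_t|^2,\qquad
\dd\mu_t=\sigma_t\left(y_t^\T\dd W_t^\dagger-(\mu_t-\theta^\dagger)|y_t|^2\dd t\right).
\end{equation}
We introduce
\begin{equation}\label{eq:MS}
M=\int_0^Ty_t^\T\dd W_t^\dagger,\qquad S=\int_0^T|y_t|^2\dd t,\qquad r=\frac{M}{S^{1/2}},
\end{equation}
with $r=0$ if $S=0$. The solution of (\ref{eq:moments}) is
\begin{equation}\label{eq:solution}
\frac1{\sigma_T}=\frac1{\sigma_0}+S,\qquad
\frac{\mu_T-\theta^\dagger}{\sigma_T}=\frac{\mu_0-\theta^\dagger}{\sigma_0}+M .
\end{equation}
Replacing $S$ by its mean gives the deterministic variance $\bar\sigma_T$ used in \cite{Reich}. In finite dimension, no fixed multiple of $\bar\sigma_T$ bounds $p_T$.

\begin{example}
In the numerical example of \cite{Reich} one has $d=2$, $\gamma=1$, $A^\T A=I/2$ and $X_t^\dagger\sim{\rm N}(0,I)$. Hence $\bar\sigma_T\le1/T$, and $U=|y_0|^2$ is a standard exponential variable. Take $\mu_0=\theta^\dagger$ and $\sigma_0=1/(aT)$ with $a>0$. By (\ref{eq:solution}), $T^{1/2}(\mu_T-\theta^\dagger)$ converges in law as $T\to0$ to $U^{1/2}\xi/(a+U)$, where $\xi\sim{\rm N}(0,1)$ is independent of $U$. Therefore
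\[
\liminf_{T\to0}\,p_T/\bar\sigma_T\ge\EE\left[U/(a+U)^2\right],
\]
and the right-hand side diverges as $a\to0$.
\end{example}

We therefore measure the error against the variance which the filter actually computes, and set $\Delta_t=(\mu_t-\theta^\dagger)/\sigma_t^{1/2}$. Equation (\ref{eq:solution}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\Delta_T=\frac{\sigma_0^{-1/2}\Delta_0+S^{1/2}r}{(\sigma_0^{-1}+S)^{1/2}},\qquad \Delta_T^2\le\Delta_0^2+r^2 .
\end{equation}
From now on, $\lesssim$ and $\gtrsim$ denote inequalities up to absolute positive constants, and $\asymp$ means that both hold.

\begin{proposition}\label{prop:main}
{\rm(i)} For every model (\ref{eq:SDE}), every prior, every $T>0$ and every $z\ge2$,
\begin{equation}\label{eq:main}
\PP^\dagger\left[\Delta_T^2\ge\Delta_0^2+z^2\right]\lesssim z(\log z)^{-1/2}e^{-z^2/2}.
\end{equation}
{\rm(ii)} There is an absolute constant $z_0$ with the following property. For every $z\ge z_0$ and every prior with $\mu_0=\theta^\dagger$, there is a time-dependent model with $d=2$, $T=1$ and deterministic initial value such that
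\[
\PP^\dagger[\Delta_T>z]\gtrsim z(\log z)^{-1/2}e^{-z^2/2}.
\]
{\rm(iii)} For the same $z$ and priors, there are a time $T$ and an autonomous model with $d\lesssim\log z$, $c=0$, deterministic initial value and stable matrix $\theta^\dagger A+B$ such that
\[
\PP^\dagger[\Delta_T>z]\gtrsim z(\log z)^{-2}e^{-z^2/2}.
\]
\end{proposition}

\begin{remark}
Part (i) implies $\EE^\dagger[\Delta_T^2]\le\Delta_0^2+C$ with an absolute constant $C$. This is a finite-dimensional substitute for $p_t\le\sigma_t$. For $\mu_0=\theta^\dagger$, parts (i) and (ii) also determine the smallest $z$ which guarantees coverage $1-e^{-n}$ in all models (\ref{eq:SDE}). It satisfies $z^2=2n+\log n-\log\log n+\mathcal O(1)$ as $n\to\infty$, whereas the Gaussian quantile has $z^2=2n-\log n+\mathcal O(1)$.
\end{remark}

\begin{remark}
The empirical mean and variance of the particle approximation to (\ref{eq:EnKBF}) also obey (\ref{eq:moments}). Hence (\ref{eq:main}) holds for finite ensembles, given any fixed initial ensemble of positive variance.
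\end{remark}

\section{Frequentist upper bound}\label{sec:upper}

We condition on $X_0^\dagger$ and drop the daggers. Variation of constants gives
\begin{equation}\label{eq:y}
y_t=b_t+\int_0^tk(t,s)\,\dd W_s
\end{equation}
with deterministic $b$ and $k$. In this section, $b$ is any element of $\mathcal H=L^2([0,T];\mathbb R^d)$ and $k$ is any square-integrable matrix kernel which vanishes for $s>t$. We call integral operators with such kernels causal, and we denote the one with kernel $k$ by $K$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_2$, and $F:G={\rm tr}(F^\T G)$. Products of causal operators are causal. Since the relevant kernels have disjoint supports, causal operators $F$ and $G$ satisfy
\begin{equation}\label{eq:orth}
F^\T:G=0,\qquad\|F+F^\T\|_2=\sqrt2\,\|F\|_2 .
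\end{equation}
Moreover, $I-uF$ is invertible for every $u\in\mathbb C$, the operator $(I-uF)^{-1}-I$ is causal, and Carleman's inequality \cite[Section XI.6]{DS} states that
\begin{equation}\label{eq:Carleman}
\|(I-uF)^{-1}\|\le\exp\left(\tfrac12+\tfrac12|u|^2\|F\|_2^2\right).
\end{equation}

\subsection{Likelihood ratios}

For $\alpha>0$ let $\ell_\alpha=\alpha M-\alpha^2S/2$. This is the log-likelihood ratio of $\theta^\dagger+\alpha$ against $\theta^\dagger$. Since $y$ is Gaussian, Novikov's condition holds on each interval of a sufficiently fine partition of $[0,T]$. Hence $\dd\PP_\alpha=e^{\ell_\alpha}\dd\PP$ defines a probability measure \cite[Corollary 3.5.14]{KS}.

Let $\dd\lambda=\dd\alpha/\alpha$ on $(0,\infty)$. For $x\ge1$ and $D>0$, consider the random variable
\[
L(x,D)=\lambda\{\alpha:\ x\le\ell_\alpha\le x+D\}.
\]
Fubini's theorem gives
\begin{equation}\label{eq:mix}
e^{x}\,\EE[L(x,D)]\le\int\PP_\alpha[x\le\ell_\alpha\le x+D]\,\dd\lambda\le e^{x+D}\,\EE[L(x,D)].
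\end{equation}
For $S>0$, the condition $\ell_\alpha\ge x$ is equivalent to $r\ge\sqrt{2x}\cosh\log(\alpha\sqrt{S/(2x)})$. Thus $\lambda\{\ell_\alpha\ge x\}$ vanishes unless $r>\sqrt{2x}$. In that case it equals $\varphi(\log(r^2/(2x)))$, where $\varphi(t)=2\,{\rm arcosh}(e^{t/2})$. The function $\varphi$ is increasing and concave with $\varphi(0)=0$, and so it is subadditive. Also $\varphi(\log(1+t))=2\,{\rm arsinh}\sqrt t$ and $\ell_\alpha\le r^2/2$. It follows that
\begin{align}
L(x,D)&\le2(D/x)^{1/2}\,{\bf 1}\{r>\sqrt{2x}\},\label{eq:L1}\\
L(x,1)&\gtrsim x^{-1/2}\,{\bf 1}\{r>0,\ x+\tfrac12\le r^2/2\le x+1\}.\label{eq:L2}
\end{align}
So the tail of $r$ is governed by the integral in (\ref{eq:mix}).

To find the law of $\ell_\alpha$ under $\PP_\alpha$, we define
\begin{equation}
R_\alpha=(I-\alpha K)^{-1},\quad J_\alpha=R_\alpha-I,\quad N_\alpha=R_\alpha^\T R_\alpha-I,\quad g_\alpha=\alpha R_\alpha b .
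\end{equation}
Then $J_\alpha=\alpha KR_\alpha$ is causal and $N_\alpha=J_\alpha+J_\alpha^\T+J_\alpha^\T J_\alpha$. Under $\PP_\alpha$, the process $\widetilde W_t=W_t-\alpha\int_0^ty_s\dd s$ is a Brownian motion. By (\ref{eq:y}), $\alpha y$ is the sum of $g_\alpha$ and the integral of the kernel of $J_\alpha$ against $\dd\widetilde W$. We insert this into $\ell_\alpha=\int_0^T\alpha y_t^\T\dd\widetilde W_t+|\alpha y|^2/2$. The first chaos has kernel $g_\alpha+J_\alpha^\T g_\alpha$, and the second chaos has kernel $N_\alpha/2$. That is,
\begin{equation}\label{eq:chaos}
\ell_\alpha=\kappa_\alpha+\sum_j\langle R_\alpha^\T g_\alpha,f_j\rangle\,\xi_j+\frac12\sum_j\rho_j(\xi_j^2-1),\qquad
\kappa_\alpha=\frac{|g_\alpha|^2+\|J_\alpha\|_2^2}{2}.
\end{equation}
Here $(f_j)$ is an orthonormal eigenbasis of $N_\alpha$ with eigenvalues $\rho_j$, and the $\xi_j$ are independent standard Gaussian variables under $\PP_\alpha$.

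Let $\|N\|_{2,*}$ be the Hilbert--Schmidt distance from $N$ to the operators of rank at most two. For $N_\alpha$, its square is $\sum\rho_j^2$ with the two largest terms omitted. We set
\begin{equation}
s_\alpha=\max\left\{1,\left(\|N_\alpha\|_2^2+|R_\alpha^\T g_\alpha|^2\right)^{1/2}\right\},\qquad
\nu_\alpha=\max\{1,\|N_\alpha\|_{2,*}\}.
\end{equation}
Then $\nu_\alpha\le s_\alpha$, and $s_\alpha^2$ bounds the variance of $\ell_\alpha$ under $\PP_\alpha$. The quantities $\kappa_\alpha$, $s_\alpha$ and $\nu_\alpha$ are continuous in $\alpha$.

The following anti-concentration estimate is of a familiar type; compare \cite{GNSU} for positive quadratic forms.

\begin{lemma}\label{lem:anti}
For all $x$, one has $\PP_\alpha[x\le\ell_\alpha\le x+1]\lesssim(s_\alpha\nu_\alpha)^{-1/2}$.
\end{lemma}

\begin{proof}
By Esseen's inequality \cite[Chapter 1]{Petrov}, the probability is $\lesssim\int_0^1|\Phi(\tau)|\,\dd\tau$, where $\Phi$ is the characteristic function of $\ell_\alpha$. Equation (\ref{eq:chaos}) gives
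\[
|\Phi(\tau)|^{-4}=\prod_j(1+\tau^2\rho_j^2)\,\exp\left(\frac{2\tau^2\langle R_\alpha^\T g_\alpha,f_j\rangle^2}{1+\tau^2\rho_j^2}\right).
\]
Order the nonzero $\rho_j^2$ decreasingly and group them by their index modulo three. The first group has sum at least $\|N_\alpha\|_2^2/3$. Each of the other two has sum at least $\|N_\alpha\|_{2,*}^2/3$. The product of the exponentials is at least $1+\tau^2|R_\alpha^\T g_\alpha|^2/(1+\tau^2\|N_\alpha\|_2^2)$. For $0<\tau\le1$ we obtain
\[
|\Phi(\tau)|^{-4}\gtrsim\tau^2s_\alpha^2\,(1+\tau^2\nu_\alpha^2)^2 .
\]
Finally, $\int_0^\infty(\tau s_\alpha)^{-1/2}(1+\tau^2\nu_\alpha^2)^{-1/2}\dd\tau\lesssim(s_\alpha\nu_\alpha)^{-1/2}$. \qed
\end{proof}

\subsection{Comparison of two parameter values}

We now show that $\ell_\alpha$ cannot be concentrated near one high level for many values of $\alpha$. For $\alpha,\beta>0$ put
\[
u=\beta/\alpha-1,\qquad v=1-\alpha/\beta .
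\]
Multiplication by the commuting operators $R_\alpha^{-1}$ and $R_\beta^{-1}$ verifies the identities
\begin{equation}\label{eq:res}
R_\beta=(I-uJ_\alpha)^{-1}R_\alpha,\qquad\beta R_\beta=\alpha R_\alpha+vR_\alpha\,\beta R_\beta .
\end{equation}
The first also holds for complex $\beta$. The second implies
\begin{equation}\label{eq:res2}
J_\beta=J_\alpha+vR_\alpha J_\beta,\qquad g_\beta=g_\alpha+vR_\alpha g_\beta .
\end{equation}
We take squared norms and use $R_\alpha^\T J_\alpha=N_\alpha-J_\alpha^\T$ together with (\ref{eq:orth}). This gives
\begin{align}
\|J_\beta\|_2^2-\|J_\alpha\|_2^2&=2v\,N_\alpha:J_\beta+v^2\|R_\alpha J_\beta\|_2^2,\label{eq:diffJ}\\
|g_\beta|^2-|g_\alpha|^2&=2v\,\langle R_\alpha^\T g_\alpha,g_\beta\rangle+v^2|R_\alpha g_\beta|^2 .\label{eq:diffg}
\end{align}

\begin{lemma}\label{lem:two}
{\rm(a)} If $\alpha<\beta$ and $\nu_\alpha,\nu_\beta\le\nu$, then $\|J_\alpha\|_2^2\lesssim s_\alpha+\nu^2/v^2$.

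{\rm(b)} For each $\alpha$ there is a real number $\chi_\alpha$ such that, for all $\beta>0$ and $s\ge\max\{s_\alpha,s_\beta\}$,
\[
2(\kappa_\beta-\kappa_\alpha)\ge\chi_\alpha v+v^2\left(\tfrac14\|J_\beta\|_2^2-3s^2\right).
\]
\end{lemma}

\begin{proof}
(a) Write $J=J_\alpha$ and $G=I-uJ=(1+u)I-uR_\alpha$. Since $R_\beta G=R_\alpha$,
\begin{equation}\label{eq:conj}
G^\T N_\beta G=R_\alpha^\T R_\alpha-G^\T G=u(1+u)(J+J^\T)+(1-u^2)N_\alpha .
\end{equation}
Let $P$ be the spectral projection of $N_\alpha$ for the eigenvalues above one, and let $Q=I-P$. There are at most $\nu^2+2$ such eigenvalues, and their sum is at most $2s_\alpha+\nu^2$. Hence $\|R_\alpha P\|_2^2$ and $\|JP\|_2^2$ are both $\lesssim s_\alpha+\nu^2$. From $\|R_\alpha Q\|\le\sqrt2$ we get
\[
\|JQ\|\le3,\qquad\|GQ\|\le3(1+u),\qquad\|PJQ\|_2\lesssim\nu .
\]
Multiply (\ref{eq:conj}) by $Q$ on both sides and recall that $v=u/(1+u)$. We find that $Q(J+J^\T)Q$ lies within Hilbert--Schmidt distance $10\nu/v$ of an operator of rank at most four. Its four largest singular values are at most $6$, and so $\|Q(J+J^\T)Q\|_2\lesssim\nu/v$. Since $J-QJQ=JP+PJQ$, we conclude that $\|J+J^\T\|_2^2\lesssim s_\alpha+\nu^2/v^2$. The claim follows from (\ref{eq:orth}).

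(b) Insert (\ref{eq:res2}) into the first terms on the right of (\ref{eq:diffJ}) and (\ref{eq:diffg}), and add the two equations. The term linear in $v$ has the coefficient $\chi_\alpha=2N_\alpha:J_\alpha+2\langle R_\alpha^\T g_\alpha,g_\alpha\rangle$. The remaining terms are $v^2$ times
\[
\|R_\alpha J_\beta\|_2^2+2N_\alpha:(R_\alpha J_\beta)+|R_\alpha g_\beta|^2+2\langle R_\alpha^\T g_\alpha,R_\alpha g_\beta\rangle
\ge\tfrac12\|R_\alpha J_\beta\|_2^2-2s^2 .
\]
Next, $\|J_\beta J_\beta^\T\|_2=\|J_\beta^\T J_\beta\|_2\le s+\sqrt2\,\|J_\beta\|_2$ by the definition of $N_\beta$. Therefore
\[
\|R_\alpha J_\beta\|_2^2=\|J_\beta\|_2^2+N_\alpha:(J_\beta J_\beta^\T)\ge\tfrac12\|J_\beta\|_2^2-2s^2 ,
\]
which completes the proof. \qed
\end{proof}

Lemma \ref{lem:two} will control the values of $\alpha$ with small $s_\alpha\nu_\alpha$. For the others we need a Remez inequality for the measure $\lambda$. It follows from the classical device of closing gaps; see \cite[Section 5.1]{BE} for the usual version.

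\begin{lemma}\label{lem:Remez}
Let $\phi$ be a polynomial of degree at most $n$ with $\phi(0)=1$, and let $h>0$. If $|\phi|\le e^{-h}$ on a compact set $E\subset(0,\infty)$, then $\lambda(E)\le2\log(1+2n/h)$.
\end{lemma}

\begin{proof}
Let $l=\lambda(E)>0$ and write $\phi(\alpha)=\prod_j(1-\alpha/a_j)$. The function $\Psi(\alpha)=\exp\lambda(E\cap(0,\alpha])$ maps $E$ onto $[1,e^l]$. For $\alpha,a>0$, the ratio $\Psi(\alpha)/\Psi(a)$ lies between $1$ and $\alpha/a$. Hence
\[
\left|1-\Psi(\alpha)/\Psi(|a_j|)\right|\le\left|1-\alpha/|a_j|\right|\le|1-\alpha/a_j| .
\]
The polynomial $t\mapsto\prod_j(1-t/\Psi(|a_j|))$ is therefore bounded by $e^{-h}$ on $[1,e^l]$, and it equals one at $t=0$. Chebyshev's bound on the growth of a polynomial outside an interval gives
\[
1\le e^{-h}\left(\frac{e^{l/2}+1}{e^{l/2}-1}\right)^n\le\exp\left(-h+\frac{2n}{e^{l/2}-1}\right).
\]
It remains to solve for $l$. \qed
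\end{proof}

\subsection{Tail estimate}

If $K=0$, then $r$ is standard Gaussian or zero. Otherwise we may assume $\|K\|=1$, because $r$ does not change when $y$ is multiplied by a positive constant. We use this normalisation for the rest of the section.

Let $h\ge3$ and $\mathcal A=[e^h,\bar\alpha]$, where $\bar\alpha<\infty$ is arbitrary. No constant below depends on $\bar\alpha$. We have $\alpha-1\le\|I-\alpha K\|=\|(I+J_\alpha)^{-1}\|$, and so (\ref{eq:Carleman}) yields
\begin{equation}\label{eq:Jlarge}
\|J_\alpha\|_2^2\ge2\log(e^h-1)-1\ge h,\qquad\alpha\in\mathcal A .
\end{equation}
This inequality is the origin of the logarithm in (\ref{eq:intro}).

\begin{lemma}\label{lem:sets}
There is an absolute constant $\varepsilon_0>0$ such that, for all $x$ and all $\nu,D,\tau>0$ with $\nu^2\le\varepsilon_0h$ and $D\le\varepsilon_0h$,
\begin{align}
\lambda\{\alpha\in\mathcal A:\ s_\alpha\le\varepsilon_0h,\ \nu_\alpha\le\nu\}&\lesssim\nu h^{-1/2},\label{eq:set1}\\
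\lambda\{\alpha\in\mathcal A:\ s_\alpha^2\le\varepsilon_0h,\ |\kappa_\alpha-x|\le D\}&\lesssim D^{1/2}h^{-1/2},\label{eq:set2}\\
\lambda\{\alpha\in\mathcal A:\ s_\alpha\nu_\alpha\le\tau^2\}&\lesssim\log(2+\tau^2/h).\label{eq:set3}
\end{align}
\end{lemma}

\begin{proof}
In each case the set is compact. We call it $E$ and may assume $\lambda(E)>0$. We use that $|\log(\beta/\alpha)|\le2|v|$ when $|v|\le1/2$.

For (\ref{eq:set1}), apply Lemma \ref{lem:two}(a) with $\alpha=\min E$ and $\beta=\max E$. Together with (\ref{eq:Jlarge}), it gives $h\lesssim\varepsilon_0h+\nu^2/v^2$. If $\varepsilon_0$ is small enough, then $v\lesssim\nu h^{-1/2}$ and $v\le1/2$, which proves the claim.

For (\ref{eq:set2}), let $\varepsilon_0\le1/128$ and $\alpha\in E$. At least one $\beta\in\{\min E,\max E\}$ has $\chi_\alpha v\ge0$. For this $\beta$, Lemma \ref{lem:two}(b) and (\ref{eq:Jlarge}) give $4D\ge hv^2/8$. Thus $v^2\le32D/h\le1/4$. Every point of $E$ therefore lies within logarithmic distance $2(32D/h)^{1/2}$ of $\min E$ or of $\max E$.

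For (\ref{eq:set3}), note that $\tau\ge1$, and that on $E$ we have $s_\alpha\le\tau^2$, $\nu_\alpha\le\tau$ and
\[
\|J_\alpha\|\le1+(1+\tau^2)^{1/2}\le3\tau .
\]
Let $E'=E\cap[9\tau^2,\tfrac12\max E]$. Since $\min E\ge e^h\ge h$, we have $\lambda(E\setminus E')\lesssim\log(2+\tau^2/h)$. Suppose that $E'$ is not empty, and put $a=\max E'$. Lemma \ref{lem:two}(a), applied to $a$ and $\max E$, gives $\|J_a\|_2\lesssim\tau$.

Choose unit vectors with $\langle f,Kf'\rangle=1$. The function $\phi(\beta)=\langle f,KR_\beta f'\rangle$ is entire, and $\phi(0)=1$. For $\alpha\in E'$,
\[
|\phi(\alpha)|\le\|J_\alpha\|/\alpha\le3\tau/\alpha\le\alpha^{-1/2}\le e^{-h/2}.
\]
By (\ref{eq:res}), $KR_\beta=a^{-1}J_a(I-(\beta/a-1)J_a)^{-1}$. Hence (\ref{eq:Carleman}) shows that $|\phi(\beta)|\le e^{C\tau^2}$ on the disc $|\beta|\le2a$, with an absolute constant $C$.

Let $\phi_n$ be the Taylor polynomial of $\phi$ at zero of degree $n=\lceil2C\tau^2+h\rceil$. Cauchy's estimates give $|\phi-\phi_n|\le2^{-n}e^{C\tau^2}\le e^{-h/2}$ for $|\beta|\le a$. So $|\phi_n|\le2e^{-h/2}\le e^{-h/4}$ on $E'$. Lemma \ref{lem:Remez} now gives $\lambda(E')\le2\log(1+8n/h)\lesssim\log(2+\tau^2/h)$. \qed
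\end{proof}

These estimates combine into a self-normalised inequality. In view of (\ref{eq:CS}), it proves Proposition \ref{prop:main}(i).

\begin{proposition}\label{prop:tail}
For every integrand of the form (\ref{eq:y}) and every $z\ge2$,
\[
\PP[|r|\ge z]\lesssim z(\log z)^{-1/2}e^{-z^2/2}.
\]
\end{proposition}

\begin{proof}
We may assume that $z$ is large. Write $q_\alpha=\PP_\alpha[x\le\ell_\alpha\le x+1]$ and $h=\frac14\log x$. It suffices to show, for large $x$, that
\begin{equation}\label{eq:goal}
\int_0^\infty q_\alpha\,\dd\lambda\lesssim h^{-1/2}.
\end{equation}
Indeed, (\ref{eq:mix}) and (\ref{eq:L2}) then give
\[
\PP\left[r>0,\ x+\tfrac12\le r^2/2\le x+1\right]\lesssim(x/\log x)^{1/2}e^{-x}.
\]
We sum this over $x=(z^2-1+j)/2$, $j\ge0$, and repeat the argument with $-y$ in place of $y$.

\emph{The range $\alpha\le e^h$.} We have $N_\alpha R_\alpha^{-1}=J_\alpha^\T+\alpha K$. By (\ref{eq:orth}), this gives $\|J_\alpha\|_2\le(1+\alpha)\|N_\alpha\|_2$. Also $|g_\alpha|\le(1+\alpha)|R_\alpha^\T g_\alpha|$, and hence
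\begin{equation}\label{eq:kappa}
2\kappa_\alpha\le(1+\alpha)^2s_\alpha^2 .
\end{equation}
Let $1/2\le\alpha\le e^h=x^{1/4}$. If $s_\alpha\le x^{1/4}/2$, then $\kappa_\alpha\le x/2$, and Chebyshev's inequality gives $q_\alpha\le x^{-3/2}$. Otherwise Lemma \ref{lem:anti} gives $q_\alpha\lesssim x^{-1/8}$. These values of $\alpha$ contribute $\lesssim x^{-1/8}\log x$ to (\ref{eq:goal}).

For $\alpha\le1/2$, put $a=\alpha(|b|^2+\|K\|_2^2)^{1/2}$. Here $\|R_\alpha\|\le2$ and $\|R_\alpha^{-1}\|\le3/2$, so that $4a^2/9\le2\kappa_\alpha\le4a^2$. Since $N_\alpha=R_\alpha^\T J_\alpha+J_\alpha^\T$, the variance of $\ell_\alpha$ is $\lesssim a^2$, while $s_\alpha\gtrsim a$ by (\ref{eq:kappa}). If $a^2\le x/4$, Chebyshev's inequality gives $q_\alpha\lesssim a^2/x^2$. Otherwise Lemma \ref{lem:anti} gives $q_\alpha\lesssim a^{-1/2}$. As $\dd\lambda=\dd a/a$, the contribution is $\lesssim x^{-1/4}$.

\emph{The range $\alpha\ge e^h$.} For $0<\eta<1$ let $E_\eta=\{\alpha\in\mathcal A:q_\alpha>\eta\}$, so that
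\[
\int_{\mathcal A}q_\alpha\,\dd\lambda=\int_0^1\lambda(E_\eta)\,\dd\eta .
\]
By Lemma \ref{lem:anti} and Chebyshev's inequality, every $\alpha\in E_\eta$ satisfies
\begin{equation}\label{eq:level}
s_\alpha\nu_\alpha\le C_1\eta^{-2},\qquad|\kappa_\alpha-x|\le2s_\alpha\eta^{-1/2},
\end{equation}
with an absolute constant $C_1$. Put $\eta_0=(C_1/(\varepsilon_0h))^{1/2}$. Estimate (\ref{eq:set3}) gives
\[
\int_0^{\eta_0}\lambda(E_\eta)\,\dd\eta\lesssim\int_0^{\eta_0}\log\left(2+\frac{C_1}{h\eta^2}\right)\dd\eta\lesssim h^{-1/2}.
\]

For $\eta\ge\eta_0$ we split $E_\eta$ at the value $s_*=\min\{\eta^{-4/3},(\varepsilon_0h)^{1/2}\}$. To the points with $s_\alpha\le s_*$ we apply (\ref{eq:set2}) with $D=2s_*\eta^{-1/2}\le2\eta^{-11/6}$. This choice is admissible for large $h$, because $D\lesssim h^{3/4}$. By (\ref{eq:level}), the other points satisfy
\[
s_\alpha\le\varepsilon_0h,\qquad\nu_\alpha\le\min\left\{(\varepsilon_0h)^{1/2},\,C_1\eta^{-2}/s_*\right\},
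\]
and we apply (\ref{eq:set1}) to them. Altogether,
\[
\lambda(E_\eta)\lesssim h^{-1/2}\left(\eta^{-11/12}+\eta^{-2/3}+h^{-1/2}\eta^{-2}\right).
\]
The integral of the right-hand side over $[\eta_0,1]$ is $\lesssim h^{-1/2}$. Letting $\bar\alpha\to\infty$ completes the proof of (\ref{eq:goal}). \qed
\end{proof}

\section{Least favourable models}\label{sec:lower}

The preceding analysis shows what is needed for the tail to be large. The log-likelihood ratio should stay close to $z^2/2$ under $\PP_\alpha$, for as many $\alpha$ as possible. We achieve this by prescribing $R_1$ and solving for $K$. Until the embedding into SDEs, the integrands and Brownian motions are scalar.

\begin{lemma}\label{lem:lower}
Let $z$ exceed a sufficiently large absolute constant. Let $J$ be causal, put $R=I+J$ and $N=R^\T R-I$, and let $\psi\in\mathcal H$ be a unit vector. Assume that
\[
\|R\|\le1,\quad|R\psi|\le z^{-3},\quad|R^\T\psi|\le z^{-3},\quad\|J\|_2\le\Gamma,\quad\|N\|_2\le\Gamma',
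\]
where $\Gamma,\Gamma'\in[2,z^{1/2}]$. Then there is $\zeta\in(0,2z]$ such that the integrand (\ref{eq:y}) with $K=I-R^{-1}$ and $b=\zeta R^{-1}\psi$ satisfies
\[
\PP[r>z]\gtrsim\frac{z}{\Gamma\Gamma'}\,e^{-z^2/2}.
\]
\end{lemma}

\begin{proof}
For any $\zeta\in(0,2z]$ we have $R_1=R$ and $g_1=\zeta\psi$. Let $\mathcal B$ be the set of $\beta$ for which $v=1-1/\beta$ satisfies $|v|\le1/\Gamma$. Then $\lambda(\mathcal B)\asymp1/\Gamma$. For $\beta\in\mathcal B$, the operator $H=(I-vR)^{-1}$ commutes with $R$ and has norm at most two. By (\ref{eq:res}) and (\ref{eq:res2}),
\[
R_\beta=(1-v)HR,\qquad J_\beta-J=vHRJ,\qquad g_\beta-\zeta\psi=v\zeta HR\psi .
\]
Consequently,
\[
\|R_\beta\|\le3,\quad|R_\beta^\T\psi|\le3z^{-3},\quad\|J_\beta-J\|_2\le2,\quad|g_\beta-\zeta\psi|\le2z^{-2}.
\]
These bounds and (\ref{eq:diffJ}) imply
\begin{align}
\left||g_\beta|^2-\zeta^2\right|+|R_\beta^\T g_\beta|&\lesssim z^{-1},\label{eq:flat1}\\
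\left|\|J_\beta\|_2^2-\|J\|_2^2\right|+\|N_\beta\|_2&\lesssim\Gamma'.\label{eq:flat2}
\end{align}

Following (\ref{eq:chaos}), we write
\[
\ell_\beta=\frac{\zeta^2}{2}+Y_\beta+Y_\beta',\qquad Y_\beta=\frac12\|J_\beta\|_2^2+\frac12\sum_j\rho_j(\xi_j^2-1).
\]
By (\ref{eq:flat1}), $\PP_\beta[|Y_\beta'|>1]\lesssim z^{-2}$. The law of $Y_\beta$ under $\PP_\beta$ does not depend on $\zeta$. By (\ref{eq:flat2}) and Chebyshev's inequality, there is an interval of length $\lesssim\Gamma'$, centred at $\|J\|_2^2/2$, which contains $Y_\beta$ with probability at least $1/2$ for every $\beta\in\mathcal B$. We cover it by unit intervals. This yields an integer $m$, independent of $\zeta$, with $|m|\lesssim z$ and
\[
\int_{\mathcal B}\PP_\beta[m\le Y_\beta\le m+1]\,\dd\lambda\gtrsim\frac1{\Gamma\Gamma'} .
\]

Now choose $\zeta^2=z^2+2-2m$, which is admissible for large $z$, and put $x=z^2/2$. If $m\le Y_\beta\le m+1$ and $|Y_\beta'|\le1$, then $x\le\ell_\beta\le x+3$. The events $|Y_\beta'|>1$ contribute $\lesssim z^{-2}/\Gamma$ to the integral, which is negligible because $\Gamma'\le z^{1/2}$. Hence
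\[
\int_{\mathcal B}\PP_\beta[x\le\ell_\beta\le x+3]\,\dd\lambda\gtrsim\frac1{\Gamma\Gamma'} .
\]
The claim follows from (\ref{eq:mix}) and (\ref{eq:L1}) with $D=3$. \qed
\end{proof}

\begin{remark}
Under every alternative $\beta\in\mathcal B$, the mean of $\beta y$ is almost the same function $\zeta\psi$. Informally, the linear feedback adjusts the information $S$ to the alternative, so that each of them is rejected at the same level. In this respect it imitates optional stopping.
\end{remark}

In the two constructions below we take $\gamma=1$ and $\theta^\dagger=0$. Any other value of $\theta^\dagger$ is obtained by replacing $B_t$ with $B_t-\theta^\dagger A_t$.

\subsection{A two-dimensional example}

Let $T=1$, $t_0=z^{-6}$ and $\psi\equiv1$. We use regularised forms of the Hardy-type transformations associated with the Brownian bridge \cite{JY},
\[
(R_-f)(t)=f(t)-\frac1{t+t_0}\int_0^tf(s)\,\dd s,\qquad
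(R_+f)(t)=f(t)-\int_0^t\frac{f(s)}{1+t_0-s}\,\dd s ,
\]
and we set $R=R_+R_-$. Integration by parts gives
\[
|R_-f|^2=|f|^2-\frac{\langle\psi,f\rangle^2}{1+t_0},\qquad
|R_+f|^2=|f|^2-t_0\left(\int_0^1\frac{f(s)\,\dd s}{1+t_0-s}\right)^2 .
\]
So $\|R\|\le1$, and $N$ has rank at most two with eigenvalues in $[-1,0]$. We may take $\Gamma'=2$.

Next, $(R_-\psi)(t)=t_0/(t+t_0)$ and $(R_+^\T\psi)(t)=t_0/(1+t_0-t)$. Both functions have squared norm at most $t_0$, and therefore $|R\psi|,|R^\T\psi|\le z^{-3}$. Finally,
\[
\|R_\pm-I\|_2^2=\int_0^1\frac{t\,\dd t}{(t+t_0)^2}\le\log(1+z^6),
\]
so we may take $\Gamma=2(\log(1+z^6))^{1/2}$. Lemma \ref{lem:lower} provides an integrand with
\begin{equation}\label{eq:ex1}
\PP[r>z]\gtrsim z(\log z)^{-1/2}e^{-z^2/2}.
\end{equation}

It remains to realise this integrand by an SDE. The inverse operators are
\[
(R_-^{-1}f)(t)=f(t)+\int_0^t\frac{f(s)}{s+t_0}\,\dd s,\qquad
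(R_+^{-1}f)(t)=f(t)+\frac{1}{1+t_0-t}\int_0^tf(s)\,\dd s .
\]
We compose them and integrate by parts once more. This gives
\[
y_t=b_t-a_tW_t-\int_0^t\frac{a_s}{s+t_0}W_s\,\dd s,\qquad a_t=\frac1{t+t_0}+\frac1{1+t_0-t},
\]
where $b$ is smooth. For $\Lambda>0$ consider the model
\begin{subequations}\label{eq:model1}
\begin{align}
\dd X_t^1&=\theta\,(X_t^2-\Lambda a_tX_t^1)\,\dd t+\dd W_t^1,& X_0^1&=0,\\
\dd X_t^2&=\Lambda\left(\dot b_t-\frac{a_t}{t+t_0}X_t^1\right)\dd t+\dd W_t^2,& X_0^2&=\Lambda b_0 .
\end{align}
\end{subequations}
For $\theta^\dagger=0$ we have $X^1=W^1$ and $A_tX_t^\dagger=(\Lambda y_t+W_t^2,0)^\T$, where $y$ is driven by $W^1$. Fix a prior with $\Delta_0=0$ and let $\Lambda\to\infty$. By (\ref{eq:CS}), $\Delta_T$ converges almost surely to the ratio $r$ of $y$ on the event $\{r>z\}$. Fatou's lemma gives $\PP^\dagger[\Delta_T>z]\ge\PP[r>z]/2$ for large $\Lambda$. Together with (\ref{eq:ex1}), this proves Proposition \ref{prop:main}(ii).

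\subsection{An autonomous example}

Let $n=\lceil3\log_2z\rceil$ and $T=2\pi n$, and let $(Vf)(t)=\int_0^tf(s)\,\dd s$. We choose
\[
R=(I+V)^{-n},\qquad\psi(t)\propto\sin^n\left(\frac{t}{2n}\right),\qquad|\psi|=1 .
\]
Since $V+V^\T\ge0$, we have $\|R\|\le1$.

The function $\psi$ is a combination of the exponentials $e^{i\omega t}$ with $\omega=j/n-1/2$, $0\le j\le n$. These are orthogonal on $[0,T]$, and so the $n$th derivative satisfies $|\psi^{(n)}|\le2^{-n}\le z^{-3}$. As $\psi$ vanishes to order $n$ at zero, $\psi=V^n\psi^{(n)}$. The operator $(I+V)^{-1}V$ is convolution with $e^{-t}$ and has norm at most one. Hence $|R\psi|\le z^{-3}$. Time reversal preserves $\psi$ and turns $R$ into $R^\T$, so $|R^\T\psi|\le z^{-3}$ as well.

The operator $J=R-I$ is the restriction to $[0,T]$ of the convolution with Fourier multiplier $(i\omega/(1+i\omega))^n-1$. Plancherel's identity gives
\[
\|J\|_2^2\le\frac{T}{2\pi}\int_{\mathbb R}\min\left\{4,\frac{n^2}{\omega^2}\right\}\dd\omega=8n^2 .
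\]
Also $\|N\|_2\le2\|J\|_2$. Lemma \ref{lem:lower} applies with $\Gamma=3n$ and $\Gamma'=6n$, and it provides an integrand with
\begin{equation}\label{eq:ex2}
\PP[r>z]\gtrsim z(\log z)^{-2}e^{-z^2/2}.
\end{equation}

This integrand is
\[
y_t=b_t-\sum_{j=1}^n\binom nj(V^{j-1}W)_t,\qquad b=\zeta(I+V)^n\psi .
\]
The function $b$ belongs to the real space spanned by the real and imaginary parts of the above exponentials and by the polynomials of degree at most $n$. This space is invariant under differentiation and has dimension at most $2n+2$. Let the vector $U_t$ consist of $(V^jW)_t$, $1\le j<n$, followed by a basis of this space. Then $U_0$ is deterministic, and
\[
y_t=a^\T U_t-nW_t,\qquad\dot U_t=FU_t+e_1W_t .
\]
Here $a$ is a constant vector, $e_1$ is the first unit vector, and $F$ is a constant matrix with spectrum on the imaginary axis. Consider the autonomous model
\begin{subequations}\label{eq:model2}
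\begin{align}
\dd X_t^1&=\theta\,(a^\T\widehat X_t-\Lambda nX_t^1)\,\dd t+\dd W_t^1,& X_0^1&=0,\\
\dd\widehat X_t&=(F\widehat X_t+\Lambda e_1X_t^1)\,\dd t+\dd\widehat W_t,&\widehat X_0&=\Lambda U_0 ,
\end{align}
\end{subequations}
of dimension $d\le3n+2$. For $\theta^\dagger=0$, only the first component of $AX_t^\dagger$ is nonzero. It equals $\Lambda y_t$ plus a process which does not depend on $\Lambda$. As before, $\PP^\dagger[\Delta_T>z]\ge\PP[r>z]/2$ for large $\Lambda$.

The matrix $B$ of (\ref{eq:model2}) has its spectrum on the imaginary axis, so $B-\eta I$ is stable for every $\eta>0$. For fixed $\Lambda$, the value of $\Delta_T$ in the model with $B-\eta I$ converges in probability to the original one as $\eta\to0$. A small $\eta$ therefore costs at most another factor of two. Together with (\ref{eq:ex2}), this proves Proposition \ref{prop:main}(iii).

\section{Filtered and multi-scale data}\label{sec:filtered}

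In general, the EnKBF (\ref{eq:EnKBF}) is not a continuous function of the data in the uniform norm \cite{CNNR}. One remedy, due to \cite{AGPSZ} and adapted to the EnKBF in \cite{Reich}, is to compute the gain from filtered data. We consider the version without added noise. Let $A$ be constant, fix any $\delta>0$, and replace (\ref{eq:EnKBFa}) by
\begin{equation}\label{eq:filtered}
\dd\Theta_t=\frac{\sigma_t}{\gamma}(AZ_t^\dagger)^\T\dd I_t,\qquad
\dot Z_t^\dagger=\frac1\delta(X_t^\dagger-Z_t^\dagger),\qquad Z_0^\dagger=0 .
\end{equation}
Now put $y_t=\gamma^{-1/2}AZ_t^\dagger$. Given $X_0^\dagger$, this is again of the form (\ref{eq:y}). Since $X_t^\dagger=Z_t^\dagger+\delta\dot Z_t^\dagger$, the variance satisfies
\begin{equation}\label{eq:passive}
\frac1{\sigma_t}-\frac1{\sigma_0}=\frac1\gamma\int_0^t(AZ_s^\dagger)^\T AX_s^\dagger\,\dd s=\int_0^t|y_s|^2\dd s+\frac\delta2|y_t|^2 .
\end{equation}
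In particular, it remains positive and finite. The second identity in (\ref{eq:solution}) is unchanged. Because $\sigma_T^{-1}\ge\sigma_0^{-1}+S$, the inequality $\Delta_T^2\le\Delta_0^2+r^2$ still holds.

\begin{proposition}\label{prop:filtered}
Let $A$ be constant. For every $\delta>0$, the filter (\ref{eq:filtered}) satisfies (\ref{eq:main}). Furthermore, let $X^{(\epsilon)}$ converge in law to $X^\dagger$ in $C([0,T];\mathbb R^d)$ as $\epsilon\to0$, and let $\Delta_T^{(\epsilon)}$ be the standardised error of the same filter driven by $X^{(\epsilon)}$. Then, for $z\ge2$,
\[
\limsup_{\epsilon\to0}\,\PP\left[(\Delta_T^{(\epsilon)})^2\ge\Delta_0^2+z^2\right]\lesssim z(\log z)^{-1/2}e^{-z^2/2}.
\]
\end{proposition}

\begin{proof}
The first statement follows from Proposition \ref{prop:tail}. For any continuous data path $X$ with filtered path $Z$, integration by parts gives
\[
\frac{\mu_T}{\sigma_T}=\frac{\mu_0}{\sigma_0}+\frac1\gamma(AZ_T)^\T X_T-\frac1\gamma\int_0^T\left\{(A\dot Z_t)^\T X_t+(AZ_t)^\T(B_tX_t+c_t)\right\}\dd t .
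\]
This formula and (\ref{eq:passive}) show that $\Delta_T$ is a continuous function of $X$ in the uniform norm. The second statement then follows from the portmanteau theorem. \qed
\end{proof}

Proposition \ref{prop:filtered} covers, in particular, the two-scale model driven by physical Brownian motion \cite{FGL} which is studied in \cite{Reich}. No rough path correction is needed.

\section{Conclusions}\label{sec:conclusions}

We have determined, up to absolute constants, the largest probability with which a credible interval of the EnKBF misses a scalar parameter of an affine, time-dependent drift when the prior is centred at the true value. The calibration found in \cite{Reich} survives, in self-normalised form, without normality, stability, stationarity or large dimension. The price is a factor of order $z^2/\sqrt{\log z}$ in the tail, and this factor cannot be reduced within the class.

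Several points remain open. We have not computed the constants, so the results describe high confidence levels and do not supply numerical critical values. For autonomous models, our upper and lower bounds differ by a factor $(\log z)^{3/2}$. Our examples start away from equilibrium and have $B\ne0$, and the worst case may be smaller for the stationary normal models of \cite{Reich} or for the filtered scheme (\ref{eq:filtered}). Finally, it would be of interest to treat subsampled data and vector-valued parameters, for which the mixture over $\alpha$ becomes multi-dimensional.

\end{document}
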